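\documentclass[12pt, leqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lr}{\operatorname{lr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eg}{\varepsilon}
\newcommand{\la}{\lambda}
\allowdisplaybreaks

\begin{document}

\title{An exact criterion for the asymptotic normality of weighted
periodogram sums under strong mixing and cumulant summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

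\begin{abstract}
Characiejus, Kokoszka and Meng proved that, under summable physical
dependence, a weighted sum of the first $m=o(n)$ periodogram ordinates is
asymptotically normal whenever no single weight dominates. We determine how
far this theorem extends to strongly mixing series with summable cumulants
up to a fixed order $N\ge8$ and a positive long-run variance. Let the mixing
rate be $O(a_k)$, where $a_k\downarrow0$ and $a_k/a_{2k}$ is bounded. For
weights $\kappa_j$ of unit Euclidean norm, the theorem holds throughout this
class if and only if
$\sum_j|\kappa_j-\kappa_{j-1}|\min\{|\kappa_j-\kappa_{j-1}|,a_n\}\to0$.
Thus the smoothed periodogram estimator of the long-run variance needs no
mixing rate, whereas the average over every second Fourier frequency needs
exactly $ma_n^2\to0$. Whenever the criterion fails, we construct a Bernoulli
shift with the given mixing rate, any $N$ terms of which are independent
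standard normal, for which the sum has a non-normal subsequential limit.
\end{abstract}

\section{Introduction}\label{s:int}

Two kinds of assumptions dominate the asymptotic theory of spectral
estimation for nonlinear time series. The older kind concerns mixing
coefficients and cumulants. Brillinger \cite{Br} assumes that cumulants of
all orders are summable. Rosenblatt \cite{R84} showed that, for lag window
estimators, summability up to order eight is enough if the series is
strongly mixing, however slowly. The newer kind concerns Bernoulli shifts
\begin{equation}\label{e:bs}
 X_t=g(\eg_t,\eg_{t-1},\ldots),\qquad t\in\mathbb Z,
\end{equation}
with independent and identically distributed (iid) $\eg_t$, and measures how
much $X_t$ reacts to a change in remote innovations; see Wu \cite{Wu},
Shao and Wu \cite{SW} and Liu and Wu \cite{LW}.

Working in the second framework, Characiejus, Kokoszka and Meng \cite{CKM}
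studied the smoothed periodogram estimator
\[
 Q_n=\frac1m\sum_{j=1}^mI_n(\omega_j)
\]
of the spectral density at zero, and the local Whittle estimator. Their limit
theorems all derive from their Theorem~7, a central limit theorem for
$\sum_{j\le m}\kappa_jI_n(\omega_j)$. It assumes that the physical dependence
coefficients in $L^4$ are summable, that $m=o(n)$, and that no single weight
dominates. The weights are otherwise arbitrary. As pointed out in \cite{CKM},
such a sum contains the products $X_sX_t$ at all lags, which a truncated lag
window estimator does not.

We ask how far this theorem can be carried over to Rosenblatt's conditions.
Sufficient conditions for the normality of quadratic forms in strongly mixing
variables are given in \cite{R84} and by Lee and Subba Rao \cite{LS}. We know
of no earlier result that is both necessary and sufficient for general
weights.

Our answer holds for cumulants summable up to any fixed order $N\ge8$. If no
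mixing rate is assumed, normality is guaranteed precisely when neighboring
weights are asymptotically equal in mean square. For each mixing rate that
satisfies a doubling condition, Theorem~\ref{t:main} gives the exact amount
of roughness that the weights may have. In particular, the theorem of
\cite{CKM} holds in its full generality at the rate $k^{-1/2}$, and at no
slower rate. The counterexamples, which depend on the weights, have the form
\eqref{e:bs}. Their $N$-dimensional distributions are those of Gaussian white
noise, and they are approximable with every exponent below $1/2$. No
counterexample is approximable in $L^4$ with an exponent above $1/2$.

The threshold comes from lags comparable to $n$. These lags contribute inner
products of long vectors, one determined by the past and the other by the
future. We control such products by the dimension-free covariance inequality
of Dehling and Philipp \cite{DP}. In the other direction, the law of an inner
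product can be changed substantially with little effect on the probabilities
of product events. This phenomenon is familiar from communication complexity,
see Chakrabarti and Regev \cite{CR}. We turn it into a stationary process
using the complex products of McLeish \cite{McL} and the triangular
transformation of Rosenblatt \cite{R52}. Building a counterexample on a
sparse sequence of scales is a standard device, see Herrndorf \cite{He}.
Bradley and Pruss \cite{BP} constructed $N$-wise independent stationary
counterexamples to the central limit theorem for partial sums, with no mixing
requirement.

Section~\ref{s:pre} fixes the notation and Section~\ref{s:main} states the
main results. Section~\ref{s:app} applies them to estimators of the long-run
variance. The proofs are in Section~\ref{s:p}.

\section{Preliminaries}\label{s:pre}

\subsection{Weighted sums of periodogram ordinates}

Let $\{X_t\}$ be a strictly stationary real series with mean zero and
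absolutely summable autocovariances $\gamma(h)$. Put
\[
 f(0)=\frac1{2\pi}\sum_{h\in\mathbb Z}\gamma(h),\qquad
 I_n(\omega_j)=\frac1{2\pi n}\Bigl|\sum_{t=1}^nX_te^{-it\omega_j}\Bigr|^2,
 \qquad \omega_j=\frac{2\pi j}n .
\]
When $f(0)>0$, we study
\[
 Z_n=\frac1{f(0)}\sum_{j=1}^m\kappa_j\{I_n(\omega_j)-\E I_n(\omega_j)\}.
\]

\begin{assumption}\label{a:w}
The real weights $\kappa_j=\kappa_{j,n}$ vanish unless $1\le j\le m$, where
$m=m_n=o(n)$. They satisfy $\sum_j\kappa_j^2=1$ and $\max_j|\kappa_j|\to0$.
\end{assumption}

Up to normalization, these are the conditions on the weights in Theorem~7 of
\cite{CKM}. The first condition there, $\sum_j\kappa_j^4\to0$, is equivalent
to $\max_j|\kappa_j|\to0$. The second, $\sum_j\kappa_j^2\sin^2(\omega_j/2)\to0$,
follows from $m=o(n)$.

\subsection{Dependence conditions}

For two $\sigma$-algebras, $\alpha(\mathcal A,\mathcal B)$ is the supremum of
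$|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal A$ and $E'\in\mathcal B$. Put
$\alpha(k)=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge k))$. The series is
strongly mixing if $\alpha(k)\to0$.

\begin{assumption}\label{a:r}
The sequence $a=\{a_k\}$ is positive and nonincreasing, $a_k\to0$, and
$\sup_ka_k/a_{2k}<\infty$.
\end{assumption}

All polynomial and logarithmic rates satisfy this assumption.

\begin{definition}
The class $\mathcal R_N$ consists of the strictly stationary, strongly mixing
series with $\E X_0=0$, $\E|X_0|^N<\infty$, $f(0)>0$ and
\[
 \sum_{t_1,\ldots,t_{k-1}\in\mathbb Z}
 |\cum(X_0,X_{t_1},\ldots,X_{t_{k-1}})|<\infty,\qquad 2\le k\le N .
\]
The subclass with $\alpha(k)=O(a_k)$ is denoted by $\mathcal R_N(a)$.
\end{definition}

For a series of the form \eqref{e:bs}, let $X_0^{(k)}$ be obtained from $X_0$
by replacing all $\eg_t$, $t\le-k$, with independent copies. We call the
series \emph{approximable with exponent} $\eta$ if
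$\|X_0-X_0^{(k)}\|_4=O(k^{-\eta})$. Assumption~1 of \cite{CKM} is this
property with $\eta>3$. By Lemma~1 of that paper, its Theorem~7 applies when
$\eta>1$.

\section{The criterion for asymptotic normality}\label{s:main}

Write $\Delta\kappa_j=\kappa_j-\kappa_{j-1}$. We measure the roughness of the
weights, relative to the mixing rate, by
\[
 \Gamma_n=\sum_{j=1}^{m+1}|\Delta\kappa_j|\min\{|\Delta\kappa_j|,a_n\}.
\]

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:w} and \ref{a:r} hold and let $N\ge8$ be an integer.
Then $Z_n\xrightarrow d\mathcal N(0,1)$ for every series in $\mathcal R_N(a)$
if and only if $\Gamma_n\to0$.
\end{theorem}

The criterion does not involve $N$, so no finite number of further cumulant
conditions enlarges the set of admissible weights. Theorem~\ref{t:main} is
the combination of the next two theorems.

\begin{theorem}\label{t:suf}
Let Assumptions \ref{a:w} and \ref{a:r} hold. If $\Gamma_n\to0$, then
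$Z_n\xrightarrow d\mathcal N(0,1)$ for every series in $\mathcal R_8(a)$.
\end{theorem}

\begin{theorem}\label{t:ex}
Let Assumptions \ref{a:w} and \ref{a:r} hold and suppose that
$\limsup_n\Gamma_n>0$. Let $N\ge8$ be an integer, and let $\varrho_k>0$
satisfy $\sqrt k\,\varrho_k\to\infty$. There is a series of the form
\eqref{e:bs} such that
\begin{itemize}
\item[(i)] any $N$ of the $X_t$ are independent and standard normal;
\item[(ii)] $\alpha(k)=O(a_k)$;
\item[(iii)] $|X_0-X_0^{(k)}|\le\varrho_k$ almost surely, for all $k\ge1$;
\item[(iv)] a subsequence of $Z_n$ converges in distribution to a
nondegenerate law that is not normal.
\end{itemize}
\end{theorem}

By (i), the cumulants of orders $3,\ldots,N$ vanish and
$\E I_n(\omega_j)=f(0)$. Neither bias nor a heavy-tailed marginal law
therefore plays any part. By (iv) and the convergence of types theorem, no
other centering and scaling makes $Z_n$ asymptotically standard normal.

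With $\varrho_k=k^{-1/2}\log(k+1)$, the example is approximable with every
exponent $\eta<1/2$. A routine dyadic approximation shows that the value
$1/2$ cannot be exceeded.

\begin{proposition}\label{p:half}
Let Assumption~\ref{a:w} hold. Suppose that $\{X_t\}$ has the form
\eqref{e:bs}, $\E X_0=0$, $\E X_0^4<\infty$, and the series is approximable
with an exponent $\eta>1/2$. Then $\sum_h|\gamma(h)|<\infty$. If $f(0)>0$,
then $Z_n\xrightarrow d\mathcal N(0,1)$.
\end{proposition}

\section{Application to estimators of the long-run variance}\label{s:app}

Throughout this section $N\ge8$. We first drop the mixing rate.

\begin{corollary}\label{c:norate}
Under Assumption~\ref{a:w}, $Z_n\xrightarrow d\mathcal N(0,1)$ for every
series in $\mathcal R_N$ if and only if $\sum_j(\Delta\kappa_j)^2\to0$.
\end{corollary}

For $Q_n$ the last sum equals $2/m$. For the local Whittle weights, which are
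proportional to $\log j-m^{-1}\sum_{l\le m}\log l$, it is
$O(m^{-1}\log^2m)$. The two centered statistics used in \cite{CKM} are
therefore asymptotically normal throughout $\mathcal R_8$. The situation
changes when many frequencies inside the band are left out.

\begin{corollary}\label{c:set}
Let Assumption~\ref{a:r} hold. Let $\mathcal J_n\subset\{1,\ldots,m\}$, with
$m=o(n)$ and $|\mathcal J_n|\to\infty$, consist of $\nu_n$ maximal runs of
consecutive integers. Put
$\widehat Q_n=|\mathcal J_n|^{-1}\sum_{j\in\mathcal J_n}I_n(\omega_j)$. Then
\[
 \frac{|\mathcal J_n|^{1/2}}{f(0)}(\widehat Q_n-\E\widehat Q_n)
 \xrightarrow d\mathcal N(0,1)
\]
for every series in $\mathcal R_N(a)$ if and only if
$\min\{\nu_n/|\mathcal J_n|,\;|\mathcal J_n|a_n^2\}\to0$.
\end{corollary}

For example, let $\mathcal J_n$ consist of the even $j\le m$ and let
$a_k=k^{-s}$, $0<s<1/2$. The exact range of bandwidths is then $m=o(n^{2s})$.
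At $m=\lfloor n^{2s}\rfloor$ there is a series in $\mathcal R_N(a)$ for which
$Q_n$ is asymptotically normal, while the average of its even-numbered terms
is not.

\begin{corollary}\label{c:band}
Let Assumption~\ref{a:r} hold, and fix $m\to\infty$ with $m=o(n)$. Then
$Z_n\xrightarrow d\mathcal N(0,1)$ for all weights satisfying
Assumption~\ref{a:w} and all series in $\mathcal R_N(a)$ if and only if
$ma_n^2\to0$. This holds for every such bandwidth if and only if
$a_k=O(k^{-1/2})$.
\end{corollary}

\section{Proofs}\label{s:p}

We scale the series so that $2\pi f(0)=1$, and take $n>2m+2$. The Euclidean
norm of a vector is $|\cdot|$ and its $\ell^1$ norm is $|\cdot|_1$. For
matrices, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius
norm and inner product, and $\|\cdot\|_{\op}$ is the operator norm.

For a sequence $u$ indexed by the integers modulo $n$, let
\[
 \mathsf F(u)_{st}=\frac1n\sum_ju_je^{i(s-t)\omega_j},\qquad 1\le s,t\le n.
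\]
This circulant matrix has Frobenius norm $|u|$ and operator norm
$\max_j|u_j|$. For a real matrix $M$, put
$Z(M)=\sum_{s,t}M_{st}(X_sX_t-\E X_sX_t)$. Then $Z_n=Z(A)$ with
$A=\re\mathsf F(\kappa)$, and
\begin{equation}\label{e:A}
 \sum_tA_{st}^2=\frac1{2n},\qquad \|A\|_F^2=\frac12,\qquad
 \max_{s,t}|A_{st}|\le\frac{\sqrt m}n,\qquad \|A\|_{\op}\to0 .
\end{equation}

\subsection{Auxiliary results}

We use four known results.

\smallskip\noindent
(F1) \emph{Poincar\'e's inequality.} A real $c$-Lipschitz function of a
standard Gaussian vector has variance at most $c^2$.

\smallskip\noindent
(F2) \emph{Dehling and Philipp} \cite{DP}. If $p,q$ are bounded random
vectors in a real separable Hilbert space, then
\[
 |\E\langle p,q\rangle-\langle\E p,\E q\rangle|
 \le10\,\alpha(\sigma(p),\sigma(q))\,\|p\|_\infty\|q\|_\infty .
\]
This follows from the scalar bound and Grothendieck's inequality.

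\smallskip\noindent
(F3) \emph{McLeish} \cite[Theorem 2.3]{McL}. If $\{D_{nk}\}$ is a martingale
difference array with $\E\max_kD_{nk}^2\to0$ and $\sum_kD_{nk}^2\to1$ in
probability, then $\sum_kD_{nk}\xrightarrow d\mathcal N(0,1)$.

\smallskip\noindent
(F4) \emph{Chatterjee} \cite[Theorem 2.2]{Ch}. Let $G$ be a centered $C^2$
function of a standard Gaussian vector, with finite fourth moment and
variance $\sigma^2$. Put
$\tau=(\E|\nabla G|^4\,\E\|\nabla^2G\|_{\op}^4)^{1/4}$. The total variation
distance between $G$ and $\mathcal N(0,\sigma^2)$ is at most
$2\sqrt5\,\tau/\sigma^2$. Since also
$|\E e^{iG}-e^{-\sigma^2/2}|\le\sigma^2$, it follows that
$|\E e^{iG}-e^{-\sigma^2/2}|\le3\sqrt\tau$.

\smallskip
A \emph{piece} of $A$ is a matrix that equals $A$ on a symmetric union of a
bounded number of disjoint products of intervals, and is zero elsewhere.
The operator norm of a piece tends to zero.

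\begin{lemma}\label{l:mom}
Suppose that the cumulants of orders $2,\ldots,8$ are absolutely summable.
\begin{itemize}
\item[(i)] $\|Z(M)\|_4\le C\|M\|_F$ for every real matrix $M$, where $C$
depends only on the series.
\item[(ii)] $\cum(Z(M_1),\ldots,Z(M_4))\to0$ for any pieces $M_1,\ldots,M_4$.
\item[(iii)] Let $\{X'_t\}$ be centered and jointly stationary with
$\{X_t\}$, with absolutely summable joint cumulants of orders two and four.
Let $Z'(\cdot)$ denote its centered quadratic forms and put
$\vartheta=\sum_h\Cov(X_0,X_h')$. For any pieces $M,M'$,
\[
 \Cov(Z(M),Z'(M'))=2\vartheta^2\langle M,M'\rangle+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Extend all matrices by zero to $\mathbb Z^2$. By the product theorem for
cumulants \cite[Theorem 2.3.2]{Br}, the joint cumulant of $k\in\{2,4\}$ forms
is a sum over the indecomposable partitions of their $2k$ time indices.
Partitions with a singleton contribute zero. In each class of a partition,
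write the indices as one base point plus offsets. The cumulant of the class
depends only on the offsets and is absolutely summable in them.

Fix the offsets. What remains is a sum $\Sigma$, over the base points, of a
product of $k$ shifted matrix entries. Regard the classes as vertices and the
matrices as edges. The resulting multigraph is connected, and every vertex
lies on at least two distinct edges. Applying the Cauchy--Schwarz inequality
to one base point at a time bounds $|\Sigma|$ by the product of the $\ell^2$
norms of the factors. Each of these is at most the corresponding Frobenius
norm. This proves (i).

For (ii), by dominated convergence it suffices to show that $\Sigma\to0$.
The factor belonging to a loop has $\ell^2$ norm at most $\sqrt{m/n}$, by
\eqref{e:A}. Suppose that there is no loop and that some vertex lies on three
or more edges. Fixing its base point and summing over the others gives at
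most $n^{-3/2}$, so $|\Sigma|\le n^{-1/2}$. In the only remaining case the
graph is a cycle and $\Sigma$ is a trace. It is bounded by the product of two
Frobenius norms and two operator norms, and so tends to zero.

In (iii), the partition with one class has two loops and contributes
$O(m/n)$. Each of the two other partitions contributes
\[
 \sum_{h,h'}\Cov(X_0,X'_h)\Cov(X_0,X'_{h'})\sum_{s,t}M_{st}M'_{s+h,t+h'} .
\]
Shifting one index of a piece by one changes it by $O(m/n+n^{-1/2})$ in
Frobenius norm. The first term comes from $\omega_j\le2\pi m/n$, and the
second from the boundary rows or columns. Dominated convergence gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{t:suf}}

Fix an integer $K\ge2$. For $1\le k\le K$, let
\[
 J_k=\Bigl\{t:\frac{k-1}K+\frac1{K^2}<\frac tn\le\frac kK\Bigr\},\qquad
 J_{<k}=J_1\cup\dots\cup J_{k-1},
\]
and let $\mathcal F_k=\sigma(X_t,\,t\le kn/K)$, $k\ge0$. Let $M_k$ be the
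restriction of $A$ to
$(J_k\times J_k)\cup(J_k\times J_{<k})\cup(J_{<k}\times J_k)$, and put
$D_k=Z(M_k)$. By \eqref{e:A}, both $\|M_k\|_F^2$ and $\|A-\sum_kM_k\|_F^2$
are at most $1/K+o(1)$. The $M_k$ have disjoint supports, and
\[
 \Cov(D_k^2,D_l^2)=2\Cov(D_k,D_l)^2+\cum(D_k,D_k,D_l,D_l).
\]
Lemma~\ref{l:mom} therefore gives
\begin{equation}\label{e:K}
 \limsup_{n\to\infty}\Bigl\{\E\Bigl(Z_n-\sum_kD_k\Bigr)^2+\sum_k\E D_k^4
 +\E\Bigl(\sum_kD_k^2-1\Bigr)^2\Bigr\}\le\frac CK ,
\end{equation}
with $C$ independent of $K$. We claim that, for fixed $K$ and $k$,
\begin{equation}\label{e:cm}
 \|\E[D_k\mid\mathcal F_{k-1}]\|_1\to0 .
\end{equation}

In the proof of \eqref{e:cm}, constants may depend on $K$. By
Assumption~\ref{a:r}, the mixing coefficient between $\mathcal F_{k-1}$ and
$\sigma(X_t,t\in J_k)$ is at most $Ca_n$. The part of $D_k$ coming from
$J_k\times J_k$ is centered, bounded in $L^4$ and measurable with respect to
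the latter $\sigma$-algebra. Its conditional expectation thus tends to zero
in $L^1$.

It remains to treat $J_k\times J_{<k}$. Write $\Delta\kappa=u+v$, where
$u_j=\Delta\kappa_j\mathbf 1\{|\Delta\kappa_j|\le a_n\}$. Then
\[
 |u|^2+a_n|v|_1=\Gamma_n\to0,\qquad |v|\le2 .
\]
Let $\phi$ be a smooth $1$-periodic function equal to $(1-e^{2\pi ix})^{-1}$
on $[K^{-2},1-K^{-2}]$. We have
$\mathsf F(\Delta\kappa)_{st}=(1-e^{2\pi i(s-t)/n})\mathsf F(\kappa)_{st}$.
Hence, on $J_k\times J_{<k}$,
\[
 \mathsf F(\kappa)_{st}=\phi\Bigl(\frac{s-t}n\Bigr)\mathsf F(u+v)_{st}
 =\mathsf F(u')_{st}+\mathsf F(v')_{st},
\]
where $u',v'$ are the convolutions of $u,v$ with the Fourier coefficients of
$\phi$. These coefficients are absolutely summable, so $|u'|\to0$,
$a_n|v'|_1\to0$ and $|v'|\le C$. The centered form belonging to $u'$ tends to
zero in $L^4$ by Lemma~\ref{l:mom}(i).

The uncentered form belonging to $v'$ is $\langle p,q\rangle$, where
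$\mathbb C^n$ carries the real inner product $\re\sum_jp_j\overline{q_j}$ and
\[
 p_j=\frac{v_j'}{\sqrt{n|v_j'|}}\sum_{s\in J_k}X_se^{is\omega_j},\qquad
 q_j=\sqrt{\frac{|v_j'|}n}\sum_{t\in J_{<k}}X_te^{it\omega_j},
\]
with $0/0=0$. Put $\nu=|v'|_1+a_n^{-1/2}$, so that $\nu\to\infty$ and
$a_n\nu\to0$. We have $\E|p|^2\le C_1\nu$ with $C_1=\sum_h|\gamma(h)|$.
Moreover, $|p|^2$ is a quadratic form whose matrix has Frobenius norm at most
$|v'|$. Hence $Y=|p|^2-\E|p|^2$ is bounded in $L^4$.

Let $p^*=p\,\mathbf 1\{|p|^2\le2C_1\nu\}$. Where $p^*\ne p$, we have
$Y\ge|p|^2/2\ge C_1\nu$. Therefore
\[
 \E|p-p^*|^2\le2(C_1\nu)^{-3}\E Y^4\le C\nu^{-3}.
\]
The same holds for $q$ and its truncation $q^*$. Let $W$ be
$\mathcal F_{k-1}$-measurable with $|W|\le1$. Since $\E p=0$, the expectation
$\E W\langle p,q\rangle$ is the covariance of $p$ and $Wq$. Replacing these
vectors by $p^*$ and $Wq^*$ and applying (F2), we obtain
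\[
 |\E W\langle p,q\rangle|\le C\nu^{-3/2}\nu^{1/2}+Ca_n\nu\to0
\]
uniformly in $W$. Thus the conditional expectation of $\langle p,q\rangle$
tends to zero in $L^1$, and so does its mean. This proves \eqref{e:cm}.

As the $D_k$ are bounded in $L^4$, \eqref{e:cm} holds in $L^2$ too. Now let
$K=K_n\to\infty$ so slowly that the expression in braces in \eqref{e:K} and
$\sum_k\|\E[D_k\mid\mathcal F_{k-1}]\|_2$ both tend to zero. The theorem
follows from (F3), applied to $D_k-\E[D_k\mid\mathcal F_{k-1}]$. \qed

\subsection{Linking two distant blocks}\label{ss:link}

We turn to Theorem~\ref{t:ex}. Fix $c_0>0$ and an infinite set $\mathbb S$ of
sample sizes on which $\Gamma_n\ge c_0$. Since $\Gamma_n\le2a_n\sqrt{m+1}$,
\begin{equation}\label{e:an}
 n^{-1/2}=o(a_n),\qquad n\in\mathbb S .
\end{equation}
Let $\ell\ge1$ be an integer. In Sections \ref{ss:link}--\ref{ss:iter},
limits are taken as $n\to\infty$ in $\mathbb S$ with $\ell$ fixed, and
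statements are made for sufficiently large $n$. \emph{Unless stated
otherwise, constants depend only on $c_0$ and $N$, and not on $\ell$.}

\begin{lemma}\label{l:B}
There are an integer $K$ and a constant $c_1>0$ with the following property.
Put $d=\lfloor n/(K\ell)\rfloor$ and $L=d\ell$. There are an integer
$h\in[10L,n-10L]$ and a real $L\times L$ matrix $B$, whose rows and columns
have norm at most $n^{-1/2}$, such that
\[
 \|B\|_{\op}\le a_n,\qquad \sum_{s,t=1}^LA_{h+t,s}B_{ts}\ge c_1 .
\]
\end{lemma}

\begin{proof}
Let $\beta_j=\operatorname{sgn}(\Delta\kappa_j)\min\{|\Delta\kappa_j|,a_n\}$,
$\beta_j^*=\beta_j-\beta_{j+1}$ and $B^0=\frac14\re\mathsf F(\beta^*)$. Since
$|\beta|\le2$, the rows and columns of $B^0$ have norm at most $n^{-1/2}$.
Also $\|B^0\|_{\op}\le a_n$. Orthogonality of the cosines and summation by
parts give
\[
 \langle A,B^0\rangle=\frac18\sum_j\kappa_j\beta_j^*=\frac{\Gamma_n}8\ge\frac{c_0}8 .
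\]
Divide $\{1,\ldots,KL\}^2$ into squares of side $L$, labeled by
$(k,l)\in\{1,\ldots,K\}^2$. The fewer than $K\ell$ remaining rows and columns
contribute $o(1)$ to $\langle A,B^0\rangle$. On the squares with $|k-l|<10$
or $|k-l|>K-10$, the number $(s-t)/n$ is within $11/K$ of an integer. Since
$\mathsf F(\beta^*)_{st}=(1-e^{-2\pi i(s-t)/n})\mathsf F(\beta)_{st}$, these
squares together contribute at most $C/K$, with $C$ absolute.

Choose $K$ with $C/K\le c_0/32$. One of the other squares then contributes at
least $c_1=c_0/(16K^2)$, and by symmetry we may assume $k>l$. Let $B$ be this
block of $B^0$ and let $h=(k-l)L$. The claim follows because $A_{st}$ depends
only on $s-t$.
\end{proof}

Let $x$ and $\zeta$ be independent standard Gaussian vectors in
$\mathbb R^L$. We write $\E_\zeta$ for integration over $\zeta$ alone and
$\|\cdot\|_\zeta$ for the corresponding $L^2$ norm. Divide $\{1,\ldots,L\}$
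into $d$ consecutive \emph{cells} of length $\ell$. For $\theta\in(0,1)$, let
$\psi(v)=\theta^{-1}\sin(\theta v)$. For a cell $c$, put
\[
 z_c=\psi\Bigl(\ell^{-1/2}\sum_{t\in c}\psi(y_t)\zeta_t\Bigr),
 \quad\text{where } y=\sqrt L\,Bx,\qquad
 \text{and let}\quad T=d^{-1/2}\sum_cz_c .
\]
The $z_c$ are bounded by $1/\theta$ and are odd in $x$. Given $x$, they are
independent and centered.

Each $y_t$ has variance at most one, and $|\psi(v)-v|\le\theta^2|v|^3/6$.
Hence $\|z_c-\ell^{-1/2}\sum_{t\in c}y_t\zeta_t\|_2\le C\theta^2$ with $C$
absolute. These differences are orthogonal for different cells. We can
therefore fix $\theta$, depending only on $c_1$, so that
\begin{equation}\label{e:lin}
 \|T-\zeta^{\top}Bx\|_2\le c_1/2 .
\end{equation}

Let $H=N+1$ and $w_\la=(-1)^{H-\la}\binom{2H}{H+\la}$ for
$\la=-H,\ldots,H$. Then
\begin{equation}\label{e:sinh}
 \sum_\la w_\la e^{\la v}=\{2\sinh(v/2)\}^{2H}.
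\end{equation}
For a set $S$ of cells, define
\[
 \Pi_S(\la)=\prod_{c\in S}\Bigl(1+\frac{i\la z_c}{\sqrt d}\Bigr),\qquad
 \Lambda_S=1+b\sum_\la w_\la\Pi_S(\la),\qquad
 b=\frac12\,4^{-H}e^{-H^2/(2\theta^2)} .
\]
We omit $S$ when it consists of all cells. As $w_\la=w_{-\la}$ and
$|\Pi_S(\la)|\le e^{H^2/(2\theta^2)}$, the function $\Lambda_S$ is real and
lies in $[1/2,3/2]$.

Integrating $\Lambda$ over the coordinates of $\zeta$ outside the cells of
$S$ gives $\Lambda_S$. By \eqref{e:sinh}, the $w_\la$ annihilate polynomials
in $\la$ of degree below $2H$. Consequently,
\begin{equation}\label{e:wise}
 \Lambda_S=1\qquad\text{if } |S|\le2N .
\end{equation}
In particular, for every $x$, the function $\Lambda(x,\cdot)$ is a
probability density with respect to the standard Gaussian law.

The next lemma is what makes the mixing coefficients small.

\begin{lemma}\label{l:dec}
Let $S$ be a set of cells, $|\la|\le H$ and $\Pi_S=\Pi_S(\la)$. For all
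$x,x'\in\mathbb R^L$,
\begin{equation}\label{e:lip}
 \|T(x,\cdot)-T(x',\cdot)\|_\zeta+\|\Pi_S(x,\cdot)-\Pi_S(x',\cdot)\|_\zeta
 \le C|B(x-x')| .
\end{equation}
For every square integrable $G=G(\zeta)$, the function
$x\mapsto\E_\zeta[G\Pi_S]$ is $Ca_n\|G\|_\zeta$-Lipschitz, and
\begin{equation}\label{e:dec}
 \bigl\|\E_\zeta[G(\Pi_S-1)]\bigr\|_2\le Ca_n\|G\|_\zeta .
\end{equation}
\end{lemma}

\begin{proof}
A prime denotes evaluation at $x'$. Since $\psi$ is $1$-Lipschitz,
\begin{equation}\label{e:zz}
 \frac1d\sum_c\|z_c-z_c'\|_\zeta^2\le\frac{|y-y'|^2}L=|B(x-x')|^2 .
\end{equation}
This bounds the first term of \eqref{e:lip}. The differences between the
partial products of $\Pi_S$ and of $\Pi_S'$ form a martingale in $\zeta$.
If $\delta$ is its value before the cell $c$ is included, then including $c$
increases its squared norm by at most
$Cd^{-1}(\|\delta\|_\zeta^2+\|z_c-z_c'\|_\zeta^2)$. Iterating and using
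\eqref{e:zz} gives \eqref{e:lip}. The Lipschitz statement follows from the
Cauchy--Schwarz inequality and $\|B\|_{\op}\le a_n$.

By (F1), \eqref{e:dec} will follow from $\|\E_x\Pi_S-1\|_\zeta\le Ca_n$. Let
$x'$ be an independent copy of $x$ and put
$U=d^{-1}\sum_{c\in S}\E_\zeta[z_cz_c']$. For large $d$, the factors in the
following product are positive, and so
\[
 \|\E_x\Pi_S-1\|_\zeta^2
 =\E\prod_{c\in S}\Bigl(1+\frac{\la^2}d\E_\zeta[z_cz_c']\Bigr)-1
 \le\E e^{\la^2U}-1 .
\]
The variable $U$ is bounded. Given $x'$, it is odd in $x$ and, by
\eqref{e:zz}, $Ca_n$-Lipschitz. Hence $\E U=0$, and the right-hand side is at
most $C\E U^2\le Ca_n^2$.
\end{proof}

We next generate the density $\Lambda$ causally, by a small displacement.

\begin{lemma}\label{l:map}
There is a measurable map $\Psi:\mathbb R^L\times\mathbb R^L\to\mathbb R^L$,
whose $t$th coordinate $\Psi_t(x,e)$ depends only on $x,e_1,\ldots,e_t$, with
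the following properties.
\begin{itemize}
\item[(i)] If $e$ is standard Gaussian, then $\Psi(x,e)$ has density
$\Lambda(x,\cdot)$ with respect to the standard Gaussian law, for every $x$.
\item[(ii)] $|\Psi_t(x,e)-e_t|\le CL^{-1/2}$.
\item[(iii)] $\Psi$ is Lipschitz in $e$, uniformly in $x$, with a constant
that may depend on $n$ and $\ell$.
\item[(iv)] If $x,e$ are independent and standard Gaussian, then
$\|\sum_t(\Psi_t-e_t)\|_2=o(\sqrt L)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. Under $\Lambda(x,\cdot)$, the conditional density of $\zeta_t$
given the earlier coordinates is $p_t\varphi$. Here $p_t$ is a ratio of two
partial integrals of $\Lambda$. Thus $1/3\le p_t\le3$, and its partial
derivatives in $\zeta_1,\ldots,\zeta_t$ are bounded by $CL^{-1/2}$, because
those of $\Lambda$ are. Define $v=\Psi_t$ recursively by
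\[
 \int_{-\infty}^vp_t(u\mid x,\Psi_1,\ldots,\Psi_{t-1})\varphi(u)\,du=\Phi(e_t).
\]
This gives (i).

The function $\log p_t$ is $\delta$-Lipschitz in $u$, with
$\delta=CL^{-1/2}$. Hence $p_t\varphi$ lies between $\mathcal N(-\delta,1)$
and $\mathcal N(\delta,1)$ in the likelihood ratio order. Comparing quantiles
gives (ii).

Since $1/3\le p_t\le3$, the tails $\Phi(-|v|)$ and $\Phi(-|e_t|)$ agree up to
a factor $3$. By (ii) and $\varphi(u)\asymp(1+|u|)\Phi(-|u|)$, the derivative
$\partial v/\partial e_t=\varphi(e_t)/(p_t\varphi(v))$ is bounded. The
derivative of $v$ in an earlier coordinate $\Psi_s$ is
$-(p_t\varphi(v))^{-1}\int_{-\infty}^v(\partial_sp_t)\varphi$. It is also
bounded, because $\partial_sp_t$ is bounded and
$\int_{\mathbb R}(\partial_sp_t)\varphi=0$. Induction on $t$ gives (iii).

For (iv), fix $k$ and split the cells into $k$ consecutive groups
$S_1,\ldots,S_k$, each covering at most $2L/k$ indices. Let $Y_j$ be the sum
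of $\Psi_t-e_t$ over the $j$th group. By (ii), $|Y_j|\le C\sqrt L/k$. Given
$x$ and the coordinates of $e$ in the earlier groups, the density of $\Psi$
on the $j$th group is
\[
 \frac{\Lambda_{S_1\cup\dots\cup S_j}}{\Lambda_{S_1\cup\dots\cup S_{j-1}}}
 =1+\sum_\la b_\la\{\Pi_{S_j}(\la)-1\},
\]
where the $b_\la$ are bounded and are determined by the conditioning. Apply
\eqref{e:dec} with $G$ equal to the sum of the $\zeta_t$ over the group. It
shows that the conditional mean of $Y_j$ has $L^2$ norm at most
$Ca_n\sqrt L$. The $Y_j$ minus their conditional means are orthogonal. Hence
$\|\sum_jY_j\|_2\le C\sqrt L\,(k^{-1/2}+ka_n)$. Let $n\to\infty$ and then
$k\to\infty$.
\end{proof}

\subsection{A stationary perturbation of white noise}\label{ss:pert}

Let $\{\xi_t\}$ and $\{e_t\}$ be iid standard normal sequences and let
$\{\chi_t\}$ be iid Bernoulli variables with mean $1/L$. The three sequences
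are independent. Call $u\in\mathbb Z$ \emph{active} if $\chi_u=1$ and
$\chi_{u-1}=\dots=\chi_{u-L+1}=0$. An active $u$ carries a \emph{link}, with
\emph{source} $u+\{1,\ldots,L\}$ and \emph{target} $u+h+\{1,\ldots,L\}$.
Active points are at least $L$ apart. Hence different links have disjoint
sources and disjoint targets.

On each target, put $\tilde e=\Psi(\xi|_{\rm source},e|_{\rm target})$.
Elsewhere put $\tilde e_t=e_t$. Then $\tilde e_t$ is a fixed function of the
$(\xi_s,e_s,\chi_s)$ with $t-h-2L\le s\le t$. An interval of length $\ell$
meets at most two cells of any target. Thus \eqref{e:wise} implies the
following property.

\smallskip\noindent
(W) \emph{Given $\xi$ and $\chi$, the restriction of $\tilde e$ to a union of
$N$ intervals of length $\ell$ consists of independent standard normal
variables.}

\smallskip
Put $\widetilde X_t=(\xi_t+\tilde e_t)/\sqrt2$, and let $\widetilde Z_n$ be
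the statistic $Z_n$ computed from this series. Since $N\ge8$, its first four
moments are those for Gaussian white noise:
\begin{equation}\label{e:four}
 \E\widetilde Z_n=0,\qquad\E\widetilde Z_n^2=1,\qquad\E\widetilde Z_n^4\le15 .
\end{equation}

\begin{lemma}\label{l:cos}
There is a constant $c_2>0$ such that $\E\cos\widetilde Z_n\ge e^{-1/2}+c_2$.
\end{lemma}

\begin{proof}
Condition on $\chi$; all estimates below are uniform in $\chi$. Only a
bounded number of links have a target that meets $[1,n]$, and $u$ ranges over
these. Let $\{\zeta_t\}$ be Gaussian white noise independent of $\xi$, and
let $Z$ be the statistic computed from $(\xi+\zeta)/\sqrt2$. A subscript $u$
denotes evaluation at $\xi$ on the source and $\zeta$ on the target of the
link at $u$. Then
\[
 \E[e^{i\widetilde Z_n}\mid\chi]=\E\Bigl[e^{iZ}\prod_u\Lambda_u\Bigr].
\]
Fix integers $|\la_u|\le H$ and let $F=Z+\sum_u\la_uT_u$. We first show that
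\begin{equation}\label{e:cf}
 \E e^{iF}=e^{-\E F^2/2}+o(1).
\end{equation}
Write $F=F_0+G$, where $F_0=\frac12(\xi^\top A\xi-\operatorname{tr}A)$ and
\[
 G=\zeta^\top A\xi+\tfrac12(\zeta^\top A\zeta-\operatorname{tr}A)+\sum_u\la_uT_u .
\]
Given $\xi$, the variable $G$ is centered. Its gradient in $\zeta$ has norm
at most $|A\xi|+|A\zeta|+C$, which is bounded in $L^4$. The Hessian of $T_u$
in $\zeta$ is block diagonal, with norm at most $Cd^{-1/2}$. Thus the Hessian
of $G$ has norm at most $\|A\|_{\op}+Cd^{-1/2}\to0$. By (F4),
$\E_\zeta e^{iG}-\exp(-\|G\|_\zeta^2/2)\to0$ in $L^1$.

By \eqref{e:lip}, $\|G\|_\zeta$ is a Lipschitz function of $\xi$ with
constant $\|A\|_{\op}+Ca_n$. Its variance tends to zero by (F1). Hence
$\E_\zeta e^{iG}-\exp(-\E G^2/2)\to0$ in $L^1$. Applying (F4) to $F_0$ and
using $\E F^2=\E F_0^2+\E G^2$ gives \eqref{e:cf}.

Next, expanding the logarithm yields
\[
 \Pi(\la)=\exp(i\la T+\la^2V/2)+O(d^{-1/2}),\qquad V=\frac1d\sum_cz_c^2 .
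\]
Given $x$, the variable $V$ has variance $O(1/d)$ and mean $\|T\|_\zeta^2$.
This mean is bounded and $Ca_n$-Lipschitz in $x$. Therefore $V-\E T^2\to0$ in
$L^2$. The $T_u$ are uncorrelated, because the targets are disjoint. With
$\rho_u=\Cov(Z,T_u)$, relation \eqref{e:cf} now gives
\[
 \E\Bigl[e^{iZ}\prod_u\Pi_u(\la_u)\Bigr]
 =\exp\Bigl(-\frac12-\sum_u\la_u\rho_u\Bigr)+o(1).
\]
Summing over the $\la_u$ and using $\Pi(0)=1$ and \eqref{e:sinh}, we obtain
\[
 \E[e^{i\widetilde Z_n}\mid\chi]
 =e^{-1/2}\prod_u\bigl[1+b\{2\sinh(\rho_u/2)\}^{2H}\bigr]+o(1).
\]
Every factor is at least one. With probability $(1-1/L)^{L-1}\ge1/e$, some
$u\in[1,L]$ is active. Its source and target lie in $[1,n]$. By
Lemma~\ref{l:B} and \eqref{e:lin},
\[
 \rho_u\ge\sum_{s,t}A_{h+t,s}B_{ts}-c_1/2\ge c_1/2 .
\]
Averaging over $\chi$ proves the lemma.
\end{proof}

For a centered, stationary, finitely dependent series $Y$ with finite
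variance, put $\lr(Y)=\lim_{k}k^{-1/2}\|Y_1+\dots+Y_k\|_2$. Given $\xi$ and
$\chi$, the sums of $\tilde e_t-e_t$ over different targets are independent
and centered. An interval of length $k$ contains at most $k/L$ complete
targets, and the incomplete ones contribute an amount bounded in $k$.
Lemma~\ref{l:map}(iv) therefore gives
\begin{equation}\label{e:lr}
 \lr(\tilde e-e)\to0\qquad\text{as } n\to\infty .
\end{equation}

\subsection{Proof of Theorem \ref{t:ex}}\label{ss:iter}

\emph{Step 1: the construction.}
Start with $X_t^{[0]}=(\xi_t+e_t)/\sqrt2$ and $n_0=0$. Suppose that
$X_t^{[k-1]}$ is a fixed function of the inputs
$(\xi_s,e_s,\chi_s^1,\ldots,\chi_s^{k-1})$, $t-n_{k-1}\le s\le t$. Suppose
also that this function is Lipschitz in the $e_s$, uniformly in the other
arguments.

Put $r=n_{k-1}$ and $\ell=r+1$. For a large $n=n_k\in\mathbb S$, form
$\tilde e$ as in Section~\ref{ss:pert}, using a new independent sequence
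$\chi=\chi^k$. Define $X^{[k]}$ by substituting $\tilde e$ for $e$ in
$X^{[k-1]}$. Since $r+h+2L\le n$, Lemma~\ref{l:map}(iii) shows that $X^{[k]}$
has the same two properties, with $n_k$ in place of $n_{k-1}$. By (W),
\begin{equation}\label{e:same}
 (X^{[k]},\widetilde X)\ \text{and}\ (X^{[k-1]},X^{[0]})\
 \text{have the same joint law at any $N$ times.}
\end{equation}

At each stage we impose finitely many requirements on $n_k$, each of which
holds for all large $n_k\in\mathbb S$. By Lemma~\ref{l:map}(ii),
$|X_t^{[k]}-X_t^{[k-1]}|\le C_{k-1}n_k^{-1/2}$, where $C_{k-1}$ is determined
by the earlier stages. Since $\sqrt n\min_{j\le n}\varrho_j\to\infty$, we may
require that
\begin{equation}\label{e:req}
 |X_t^{[k]}-X_t^{[k-1]}|\le2^{-k-1}\min_{j\le n_k}\varrho_j,
 \qquad\text{and}\qquad a_{n_k}\le\tfrac12a_{n_{k-1}}\ \text{ if } k\ge2 .
\end{equation}
Then $X_t=\lim_kX_t^{[k]}$ exists uniformly. It has the form \eqref{e:bs}
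with $\eg_t=(\xi_t,e_t,\chi_t^1,\chi_t^2,\ldots)$. Property (i) follows from
\eqref{e:same} by induction and passage to the limit. If $n_{k-1}<j\le n_k$,
replacing the $\eg_t$, $t\le-j$, does not affect $X_0^{[k-1]}$. Hence
\eqref{e:req} gives (iii).

\smallskip\noindent
\emph{Step 2: the mixing rate.}
Freeze the inputs of $X^{[k]}$ outside $[-n_k,n_k]$ at arbitrary values, and
leave the others iid. Let $\alpha_k(j)$ be the supremum, over the frozen
values, of the mixing coefficient between $(X_t^{[k]})_{t\le0}$ and
$(X_t^{[k]})_{t\ge j}$. Then $\alpha_k(j)=0$ for $j>n_k$. We use the
following observation.

\smallskip\noindent
(O) \emph{Suppose that the inputs to the left of, inside, and to the right of
$[-n_k,n_k]$ form three independent groups, and that the middle group has its
iid law. Then the mixing coefficient above is at most $\alpha_k(j)$.}

\smallskip\noindent
To see this, condition on the two outer groups. The conditional covariance of
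a past and a future event is at most $\alpha_k(j)$ in absolute value. Their
conditional probabilities depend on the left and the right group,
respectively, and so are independent.

We shall prove that
\begin{equation}\label{e:rec}
 \alpha_k(j)\le\alpha_{k-1}(j)+Ca_{n_k},\qquad j\ge1 .
\end{equation}
Write $n=n_k$ and $r=n_{k-1}$, and freeze the inputs outside $[-n,n]$. The
series $X^{[k]}$ is $X^{[k-1]}$ evaluated at
$\tilde\eg=(\xi,\tilde e,\chi^1,\ldots,\chi^{k-1})$. A past event $E_-$ is
determined by $(\tilde\eg_t)_{t\le0}$, and a future event $E_+$ by
$(\tilde\eg_t)_{t\ge-r}$. Call the regions $t<-r$, $|t|\le r$ and $t>r$ left,
middle and right.

Condition on $\chi^k$. Call the link at $u$ \emph{critical} if
$[u+1,u+h+L]$ meets the middle. There are at most $K$ critical links, and
they involve no frozen input. Let $P_0$ be the law of $\tilde\eg$ when the
critical links are switched off, that is, when $\tilde e=e$ on their targets.
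Under $P_0$, the left, middle and right parts are independent, and the middle
part has its iid law. The true law has density $\prod_u\Lambda_u$ with
respect to $P_0$, the product being over the critical links.

Denote the two arguments of $\Lambda_u$ by $x$ and $\zeta$. Under $P_0$ they
are standard Gaussian and independent of all other coordinates of
$\tilde\eg$. They occur in no other factor. We replace the factors $\Lambda_u$,
one at a time, by densities $\Lambda_u^*$. Each time we condition on all
coordinates other than $x$ and $\zeta$.

\emph{Case 1: the source lies in the left region.} Let $S$ and $S'$ be the
sets of target cells that lie entirely in the left and in the right region.
Put $\Lambda_u^*=\Lambda_S$. At most three cells belong to neither set, so
\[
 \Pi(\la)-\Pi_S(\la)=\Pi_S(\la)\{\Pi_{S'}(\la)-1\}+O(d^{-1/2}).
\]
Condition also on the coordinates of $\zeta$ outside $S'$. Then
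$\mathbf 1_{E_-}\Pi_S(\la)$ is a bounded function of $x$, and
$\mathbf 1_{E_+}$ is a function of the remaining coordinates of $\zeta$. By
\eqref{e:dec}, the replacement changes the probability of $E_-\cap E_+$ by at
most $C(a_n+d^{-1/2})$.

\emph{Case 2: the source meets the middle.} The target then lies in the right
region, because $h\ge10L$. Let $\Lambda_u^*$ be the integral of $\Lambda_u$
over the left and middle coordinates of $x$. Given the middle and right
coordinates of $x$, the indicator of $E_-$ depends only on the left ones, and
$G=\mathbf 1_{E_+}$ depends only on $\zeta$. By Lemma~\ref{l:dec},
$\E_\zeta[G\Lambda]$ is $Ca_n$-Lipschitz in the left coordinates. By (F1),
integrating these coordinates out of $\Lambda_u$ changes the probability by
at most $Ca_n$. The columns of $B$ have norm at most $n^{-1/2}$. Hence, by
\eqref{e:lip}, integrating out the middle coordinates changes the density by
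at most $C\sqrt{(2r+1)/n}$ in $L^2$.

By \eqref{e:an}, both $d^{-1/2}$ and $\sqrt{(2r+1)/n}$ are at most $a_n$ for
large $n$. Let $P^*$ be the law obtained after all replacements and after
averaging over $\chi^k$. The probabilities of $E_-\cap E_+$, and as special
cases those of $E_-$ and $E_+$, differ under $P^*$ from the true ones by at
most $Ca_n$.

Each $\Lambda_u^*$ is a function of left variables only or of right variables
only. Given $\chi^k$, the three parts are therefore independent under $P^*$,
and the middle part has its iid law. The law of the left part depends only on
which $u<-h$ are active, since $\Lambda_\emptyset=1$. It thus depends only on
the $\chi_t^k$ with $t<-h$. The law of the right part depends only on which
$u\ge-r-L$ are active, hence on the $\chi_t^k$ with $t>-r-2L$. These two sets
of indices are disjoint. The three parts consequently remain independent
after averaging over $\chi^k$. Observation (O) at stage $k-1$ gives
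\eqref{e:rec}.

From \eqref{e:rec} and \eqref{e:req}, for every $k$,
\[
 \alpha_k(j)\le C\sum_{l:\,n_l\ge j}a_{n_l}\le2Ca_j .
\]
By (O), this bounds the ordinary mixing coefficients of $X^{[k]}$. It
therefore bounds the covariance of any two continuous $[0,1]$-valued
functions of finitely many past and future terms. That bound passes to the
limit $X$, and extends to indicators by approximation in $L^1$. This proves
(ii).

\smallskip\noindent
\emph{Step 3: the limit is not normal.}
Consider the laws with mean zero, variance one, fourth moment at most $15$,
and mean cosine at least $e^{-1/2}+c_2$. They form a weakly compact set. It
is disjoint from the closed set $\mathcal G$ of all normal laws and point
masses. Let $3\epsilon>0$ be the Prokhorov distance between the two sets.
Choose $\delta>0$ such that random variables within $2\delta$ of each other
in $L^2$ have laws within $\epsilon$ of each other. Neither number depends on
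the stage.

Put $s_k=\lr(X^{[k]}-X^{[0]})$, so that $s_0=0$. By \eqref{e:same},
\[
 s_k\le\lr(X^{[k]}-\widetilde X)+\lr(\widetilde X-X^{[0]})
 \le s_{k-1}+\lr(\tilde e-e).
\]
By \eqref{e:lr}, we may require that $s_k<\delta$ for every $k$.

Let $Z_n^{[k]}$ be the statistic computed from $X^{[k]}$, and put
$\vartheta=\sum_t\Cov(X_0^{[k-1]},X_t^{[0]})$. Both series are white noises
of variance one, so $s_{k-1}^2=2-2\vartheta$. They are jointly finitely
dependent and have all moments. By \eqref{e:same} and Lemma~\ref{l:mom}(iii),
as $n=n_k\to\infty$,
\[
 \|Z_n^{[k]}-\widetilde Z_n\|_2^2=\|Z_n^{[k-1]}-Z_n^{[0]}\|_2^2
 \to2-2\vartheta^2\le2s_{k-1}^2<2\delta^2 .
\]
By \eqref{e:four} and Lemma~\ref{l:cos}, we may thus require that the law of
$Z_{n_k}^{[k]}$ be at distance at least $2\epsilon$ from $\mathcal G$.

Finally, $X^{[k]}-X^{[k-1]}\to0$ uniformly as $n_k\to\infty$. We may
therefore require that stage $k$ move the law of each earlier statistic
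$Z_{n_l}$, $l<k$, by at most $2^{-k}\epsilon$. For the limiting series, the
law of every $Z_{n_k}$ is then at distance at least $\epsilon$ from
$\mathcal G$. These laws have mean zero and variance one, so a subsequence
converges weakly. Its limit is not in $\mathcal G$, which is (iv). \qed

\subsection{Proofs of Proposition \ref{p:half} and of the corollaries}

\begin{proof}[Proof of Proposition \ref{p:half}]
Let $Y_t^j=\E[X_t\mid\eg_t,\ldots,\eg_{t-2^j+1}]$, $U^0=Y^0$ and
$U^j=Y^j-Y^{j-1}$. Then $\|U_0^j\|_4\le C2^{-j\eta}$. Put
$\mu_j=2^{j(1/2-\eta)}$, a summable sequence. Splitting a sum into $2^k$
sums of independent terms gives
\begin{equation}\label{e:mz}
 \Bigl\|\sum_sv_sU_s^k\Bigr\|_4\le C\mu_k|v| .
\end{equation}
Let $k\le j$. At most $2^{j+1}$ of the covariances $\Cov(U_s^k,U_0^j)$ are
nonzero. Taking $v_s$ to be their signs in \eqref{e:mz} shows that their
absolute sum is at most $C\mu_k\mu_j$. Hence $\sum_h|\gamma(h)|<\infty$, and
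the spectral density of $Y^j$ at zero tends to $f(0)$.

Cut the time axis into blocks of length $2^j$. For blocks $p,q$, let
$V_{pq}=\sum_{s\in p,\,t\in q}A_{st}U_s^kU_t^j$. By \eqref{e:mz} and the
Cauchy--Schwarz inequality,
\[
 \E V_{pq}^2\le C\mu_k^2\mu_j^2\sum_{s\in p,\,t\in q}A_{st}^2 .
\]
The variables in a block are centered and depend only on the innovations in
that block and the preceding one. Thus $\Cov(V_{pq},V_{p'q'})=0$ unless both
$p'$ and $q'$ are within two blocks of $\{p,q\}$. It follows that
$\Var(\sum_{s,t}A_{st}U_s^kU_t^j)\le C\mu_k^2\mu_j^2$.

The centered quadratic forms of $X$ and $Y^j$ with matrix $A$ therefore
differ in $L^2$ by at most $C\sum_{l>j}\mu_l$, uniformly in $n$. The series
$Y^j$ has a finite fourth moment and only finitely many nonzero physical
dependence coefficients, so Theorem~7 of \cite{CKM} applies to it. Letting
$j\to\infty$ finishes the proof.
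\end{proof}

\begin{proof}[Proof of Corollary \ref{c:norate}]
Every positive sequence $b_k\to0$ is dominated by a sequence satisfying
Assumption~\ref{a:r}, namely $a_k=\max_jb_j\min\{1,j/k\}$. For sufficiency,
choose such a sequence with $a_k\ge\alpha(k)$. Theorem~\ref{t:suf} applies
because $\Gamma_n\le\sum_j(\Delta\kappa_j)^2$. For necessity, choose one with
$a_n\ge2\max_j|\kappa_{j,n}|$. Then $\Gamma_n=\sum_j(\Delta\kappa_j)^2$, and
Theorem~\ref{t:ex} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:set}]
For $\kappa_j=|\mathcal J_n|^{-1/2}\mathbf 1\{j\in\mathcal J_n\}$ we have
\[
 \Gamma_n=2\,\frac{\nu_n}{|\mathcal J_n|}\,\min\{1,a_n|\mathcal J_n|^{1/2}\}.
\]
A product of two numbers in $[0,1]$ tends to zero exactly when their minimum
does. Apply Theorem~\ref{t:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:band}]
The condition $ma_n^2\to0$ is sufficient because $\Gamma_n\le2a_n\sqrt{m+1}$.
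It is necessary by Corollary~\ref{c:set}, applied to the even $j\le m$. If
$a_k=O(k^{-1/2})$, it holds for every $m=o(n)$. Otherwise
$na_n^2\to\infty$ along a subsequence, and the condition fails for any
bandwidth equal to $\lceil a_n^{-2}\rceil$ along that subsequence.
\end{proof}

\end{document}
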